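\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\G}{\boldsymbol G^*}
\newcommand{\SIGMA}{\boldsymbol\sigma^*}
\newcommand{\agree}{\mathfrak a}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{MAP inference misses the threshold in the stochastic block model with four or more equal communities and large degree}
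\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study maximum a posteriori (MAP) inference in the symmetric stochastic block model with $q\geq4$ communities of equal size, assortative or disassortative. We prove that MAP fails on an interval of signal-to-noise ratios above the information-theoretic threshold that does not depend on the average degree $d\leq n/2$. On this interval, if $d\to\infty$ at any rate, then \emph{every} partition that maximises the posterior even approximately has vanishing agreement with the ground truth, whereas a sample from the posterior has agreement bounded away from zero. For $q=4$ the interval lies above the Kesten--Stigum threshold. The proof combines an analysis of the Potts spin glass at zero temperature with a perturbation of the noise to which only the Bayes-optimal estimator is sensitive.
\hfill {\em MSc: 05C80, 62B10, 82B44}
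\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
The most direct way to look for communities in a graph is to optimise. In the {\em stochastic block model} (`SBM') this means finding the most likely partition given the graph, known as {\em maximum a posteriori} (`MAP') inference. For communities of equal size it amounts to computing a minimum or maximum $q$-section. Suppose that we could solve this problem exactly. Would the solution reveal the communities whenever they can be revealed at all?

The known negative answers concern small degrees. Abbe~\cite{Abbe} observed that MAP can fail with two communities when the giant component is small. Coja-Oghlan, Krieg, Lawnik and Scheftelowitsch~\cite{CKLS} looked for a less accidental failure. They considered three disassortative communities and average degree $4.03$, just above the threshold. Under an assumption on a system of differential equations they showed that the posterior has near-maximisers that are uncorrelated with the ground truth.

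This leaves two questions. First, can {\em all} the maximisers be bad, so that no tie-breaking rule helps? Second, does the failure persist at large degrees, where small components and low-degree vertices play no role? For two communities MAP is predicted to become threshold-optimal as the degree grows~\cite{JMR}. We prove that with four or more communities both questions have an affirmative answer.

To define the model, fix $q$ and let $n$ be a multiple of $q$. Let $\Sigma_n$ be the set of colourings $\sigma:V_n\to\{1,\ldots,q\}$ of $V_n=\{1,\ldots,n\}$ with classes of equal size. Draw the {\em ground truth} $\SIGMA\in\Sigma_n$ uniformly. Then obtain $\G$ by joining any two vertices independently, with probability $\din/n$ if they have the same colour and $\dout/n$ otherwise. The parameters may depend on $n$. The average degree and the signal-to-noise ratio are
\begin{align*}
d&=\frac{\din+(q-1)\dout}q,&\lambda_n&=\frac{|\din-\dout|}{q\sqrt{d(1-d/n)}}.
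\end{align*}
The {\em Kesten--Stigum threshold}, the conjectured limit of efficient inference~\cite{Decelle}, lies at signal-to-noise ratio one. As in~\cite{CKLS}, the {\em agreement} and the {\em loss} of $\sigma\in\Sigma_n$ are
\begin{align*}
\agree(\sigma)&=\frac1{q-1}\Big(-1+\frac qn\max_{\pi\in\mathbb S_q}\sum_{v}\mathbf 1\{\SIGMA(v)=\pi(\sigma(v))\}\Big),&
L_{\G}(\sigma)&=\frac1n\log\frac{\max_\tau\pr[\SIGMA=\tau\mid\G]}{\pr[\SIGMA=\sigma\mid\G]}.
\end{align*}

The information-theoretic threshold of the large-degree limit has the following description~\cite{LM}. Put $D=q-1$ and choose $e_1,\ldots,e_q\in\RR^D$ with $\ip{e_a}{e_b}=q\mathbf 1\{a=b\}-1$. Let $e$ be uniform on these vectors and let $g$ be an independent standard Gaussian vector. For a positive semidefinite $D\times D$ matrix $S$ let $\Xi(S)$ be the Kullback--Leibler divergence of $S^{1/2}e+g$ from $g$. With $\|\cdot\|$ the Frobenius norm, set
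\begin{align}\label{eqstar}
\lambda_*=\lambda_*(q)=\max\big\{\lambda>0:\Xi(S)\leq\|S\|^2/(4\lambda^2)\text{ for all }S\succeq0\big\}.
\end{align}
We have $0<\lambda_*\leq1$, because $\Xi(S)=O(\|S\|^2)$ and $\Xi(rI)\sim Dr^2/4$ as $r\to0$.

\subsection{Results}
The main theorem shows that on an interval above $\lambda_*$ any agreement with the ground truth costs loss, even though the bulk of the posterior does agree with the ground truth.

\begin{theorem}\label{thm_main}
For every $q\geq4$ there is $\lambda_1>\lambda_*(q)$ such that for every $\lambda\in(\lambda_*,\lambda_1)$ there are $c,C,d_0>0$ with the following property. If $\lambda_n\to\lambda$ and $d_0\leq d\leq n/2$, then with high probability (`w.h.p.')
\begin{enumerate}[(i)]
\item $L_{\G}(\sigma)\geq c\,\agree(\sigma)^2-Cd^{-1/6}-o(1)$ simultaneously for all $\sigma\in\Sigma_n$, while
\item the set $\{\sigma\in\Sigma_n:\agree(\sigma)\geq c\}$ has posterior probability at least $1-\exp(-cn)$.
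\end{enumerate}
\end{theorem}

The theorem covers both signs of $\din-\dout$, and the same interval works for large bounded degrees and for dense graphs. For bounded $d$ it says that every MAP solution has agreement $O(d^{-1/12})$, while the agreement of a posterior sample is bounded below uniformly in $d$. For diverging $d$ the failure is complete.

\begin{corollary}\label{cor_main}
Let $q\geq4$, $\lambda_n\to\lambda\in(\lambda_*,\lambda_1)$ and $d\to\infty$ with $d\leq n/2$. Then w.h.p.\ $L_{\G}(\SIGMA)=\Omega(1)$, and every $\sigma\in\Sigma_n$ with $L_{\G}(\sigma)=o(1)$ satisfies $\agree(\sigma)=o(1)$. This applies to all minimum $q$-sections if $\din>\dout$ and to all maximum $q$-sections if $\din<\dout$. For $q=4$ we have $\lambda_*=1$, so the interval lies above the Kesten--Stigum threshold.
\end{corollary}

The proof uses no numerical input, but it gives no explicit value of $\lambda_1$. For $q\geq5$ we do not claim that $\lambda_1>1$. The equal class sizes are used in the proof, and the case $q=3$ at large degree remains open.

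\subsection{Further related work}
The phase diagram of the SBM was predicted by Decelle, Krzakala, Moore and Zdeborov\'a~\cite{Decelle}. Abbe and Sandon~\cite{AS} gave efficient algorithms above the Kesten--Stigum threshold. Mossel, Sly and Sohn~\cite{MSS} proved that this threshold is information-theoretically sharp for $q=3,4$ at large degree, and a recent preprint treats $q=3$ at all degrees~\cite{OAI}. For large $q$ exhaustive search succeeds below it~\cite{BMNN}.

In physics terms, Theorem~\ref{thm_main} says that the ferromagnetic boundary of the planted Potts glass is {\em reentrant} at zero temperature. This does not happen in every mean-field model. In spherical tensor PCA maximum likelihood attains the information-theoretic threshold~\cite{JLM}. For the Sherrington--Kirkpatrick model, which corresponds to $q=2$, Pei~\cite{Pei} proved that the boundary is vertical at positive temperatures below the multicritical point, building on work of Lopatto. The same paper gives a computer-assisted proof of reentrance at certain positive temperatures in Ising $p$-spin models, as predicted by Nishimori~\cite{Nishimori}. The link between the boundary and the response to an external field, which we use in Corollary~\ref{cor_small}, is due to Toulouse and to Chen~\cite{Chen}; see~\cite{Pei} for its history.

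The connection between extremal cuts and spin glasses comes from~\cite{DMS,Sen}. Panchenko~\cite{Panchenko} computed the free energy of the Potts glass, and Bates and Sohn~\cite{BS} reduced the order parameter of the balanced model to a scalar function. Gross, Kanter and Sompolinsky~\cite{GKS} predicted that this order parameter has an atom at zero, which we verify at zero temperature for $q\geq4$ along the way. We use the variational methods of Auffinger and Chen~\cite{AC1,AC2}. Finally, the idea of changing an instance in a way that harms optimal inference but spares a given estimator is inspired by Moitra, Perry and Wein~\cite{MPW}. Their modification acts on vertices of degree two, whereas ours acts on Gaussian noise.

\section{Proof strategy}

We replace the graph by a Gaussian matrix. The aim is then to show that planting a signal of strength slightly above $\lambda_*$ does not raise the optimum. We treat colourings of small and of large overlap with $\SIGMA$ by different arguments. Throughout, $q\geq4$, and $c,C$ denote positive constants that may change from line to line.

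\subsection{The Gaussian model}
We identify colour $a$ with $e_a$ and write $\sigma_v\in\RR^D$ for the colour of $v$. Note that $\sum_ae_a=0$ and $\sum_ae_ae_a^\top=qI$. For an array $Y=(Y_{vw})_{v<w}$, extended symmetrically, let
\begin{align*}
K_{vw}(\sigma)&=\ip{\sigma_v}{\sigma_w},&H_Y(\sigma)&=\frac1{\sqrt n}\sum_{v<w}Y_{vw}K_{vw}(\sigma),&\OPT(Y)&=\max_{\sigma\in\Sigma_n}H_Y(\sigma).
\end{align*}
Let $W$ be an array of independent standard Gaussians, independent of $\SIGMA$, and put $Y^\lambda=W+\lambda K(\SIGMA)/\sqrt n$. In terms of the {\em overlaps} $R(\sigma,\tau)=n^{-1}\sum_v\sigma_v\tau_v^\top$ and $R(\sigma)=R(\sigma,\SIGMA)$,
\begin{align}\label{eqplant}
H_{Y^\lambda}(\sigma)=H_W(\sigma)+\lambda n\|R(\sigma)\|^2/2-\lambda D^2/2.
\end{align}
Let $O_\pi$ be the orthogonal map with $O_\pi e_a=e_{\pi(a)}$. Then $D\agree(\sigma)=\max_\pi\operatorname{tr}(O_\pi^\top R(\sigma))$. For $\sigma\in\Sigma_n$, Birkhoff's theorem shows that $R(\sigma)$ is a convex combination of the $O_\pi$. Hence
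\begin{align}\label{eqagree}
D\,\agree(\sigma)^2\leq\|R(\sigma)\|^2\leq D\,\agree(\sigma)\leq D.
\end{align}

We write $\KL(Y\|W)$ for the divergence between the laws of two arrays, averaged over $\SIGMA$. The entropy inequality $\E Z(Y)\leq\KL(Y\|W)+\log\E\exp Z(W)$ and Gaussian concentration give
\begin{align}\label{eqtransport}
\E Z(Y)-\E Z(W)\leq\operatorname{Lip}(Z)\sqrt{2\,\KL(Y\|W)}.
\end{align}
Each $H_Y(\sigma)$ is $O(\sqrt n)$-Lipschitz in $Y$. For $n^{O(1)}$ functions of $W$ with such a Lipschitz constant, maximum and expectation commute up to $o(n)$. We refer to this as {\em concentration}. Observe that $R(\sigma)$ takes $n^{O(1)}$ values.

If the planted colours were independent and uniform, the log-likelihood ratio of $Y^\lambda$ against $W$ would be
\begin{align}\label{eqLambda}
\Lambda_\lambda(Y)=\log\Big(q^{-n}\sum_{\tau\in\{e_1,\ldots,e_q\}^n}\exp\Big(\lambda H_Y(\tau)-\frac{\lambda^2}{2n}\sum_{v<w}K_{vw}(\tau)^2\Big)\Big).
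\end{align}

\begin{fact}[{\cite[Section 2.8]{LM}}]\label{fact_LM}
We have $\lim n^{-1}\E\Lambda_\lambda(Y^\lambda)=\sup_{S\succeq0}\{\Xi(S)-\|S\|^2/(4\lambda^2)\}$. Thus the limit is zero for $\lambda\leq\lambda_*$ and positive for $\lambda>\lambda_*$.
\end{fact}

The result is stated in~\cite{LM} for independent planted colours. It carries over because recolouring one vertex of $\SIGMA$ changes $\Lambda_\lambda(Y^\lambda)$ by $O(1)$. Next, let $Y'$ be any random array whose law given $\SIGMA$ has divergence at most $b$ from that of $Y^\lambda$ given $\SIGMA$. Since $|\Sigma_n|\geq q^nn^{-O(1)}$, the chain rule and data processing yield
\begin{align}\label{eqKL}
\KL(Y'\|W)\leq b+\E\Lambda_\lambda(Y')+O(\log n).
\end{align}
In particular, $\KL(Y^{\lambda_*}\|W)=o(n)$.

\subsection{The optimum without a signal}
Let $\cM$ be the set of non-decreasing right-continuous functions $m:[0,1)\to[0,\infty)$, and write $m_0=m(0)$. Let $f(x)=\max_a\ip{e_a}x$. For a step function $m\in\cM$ define $\Phi_m:[0,1]\times\RR^D\to\RR$ by $\Phi_m(1,\cdot)=f$ and
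\begin{align}\label{eqrec}
\Phi_m(s,x)=\frac1\mu\log\E\exp\big(\mu\Phi_m(t,x+\sqrt{t-s}\,g)\big)-\frac{\mu D(t-s)}2\qquad\text{if $m=\mu$ on $[s,t)$},
\end{align}
with a plain expectation if $\mu=0$. Lemma~\ref{lem_pde} extends this definition to $\cM$ by continuity. Set
\begin{align*}
\cP(m)&=\Phi_m(0,0)+\frac D2\int_0^1(1-s)m(s)\dd s,&\cP_*&=\inf_{m\in\cM}\cP(m).
\end{align*}

\begin{fact}[{\cite[Theorem 1.3 and (1.36)]{BS}}]\label{fact_BS}
For $0<\beta<\infty$ the limit of $(\beta n)^{-1}\E\log\sum_{\sigma\in\Sigma_n}\exp(\beta H_W(\sigma))$ equals the infimum of $\cP(m)$ over step functions $m\in\cM$ with $m\leq\beta$, where $f(x)$ is replaced by $\beta^{-1}\log\sum_a\exp(\beta\ip{e_a}x)$.
\end{fact}

The inverse temperature in~\cite{BS} is $q\beta/\sqrt2$. The replacement only increases $f$, so letting $\beta\to\infty$ gives
\begin{align}\label{eqlower}
\E\,\OPT(W)\geq n\cP_*-o(n).
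\end{align}
The matching upper bound is a version of Guerra's bound~\cite{Guerra}. We need it for an exponential moment and with external fields.

\begin{proposition}\label{prop_guerra}
For $m\in\cM$ with $m_0>0$ and any $h_1,\ldots,h_n\in\RR^D$,
\begin{align*}
\frac1{m_0}\log\E\exp\Big(m_0\max_{\sigma\in\Sigma_n}\Big\{H_W(\sigma)+\sum_v\ip{h_v}{\sigma_v}\Big\}\Big)\leq n\cP(m)+\sum_v\big(\Phi_m(0,h_v)-\Phi_m(0,0)\big).
\end{align*}
By Jensen's inequality the expected maximum obeys the same bound.
\end{proposition}

The next proposition is where the assumption $q\geq4$ enters.

\begin{proposition}\label{prop_chi}
The functional $\cP$ has a minimiser $m\in\cM$, and $m_0>0$. The function $\Phi_m(0,\cdot)$ is smooth with bounded derivatives of every positive order, $\nabla\Phi_m(0,0)=0$, and $\nabla^2\Phi_m(0,0)=\chi I$ with $0<\chi<1$.
\end{proposition}

We prove Propositions~\ref{prop_guerra} and~\ref{prop_chi} in Section~\ref{sec_parisi}.

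\subsection{Small overlaps}
The number $\chi$ bounds the response of the optimum to a weak field. A small overlap $M$ therefore costs at least about $n\|M\|^2/(2\chi)$, which exceeds the reward in~\eqref{eqplant} when $\lambda<1/\chi$.

\begin{corollary}\label{cor_small}
There are $\lambda_0>1$ and $\rho\in(0,1)$ such that
$\E\max\{H_{Y^{\lambda_0}}(\sigma):\sigma\in\Sigma_n,\ \|R(\sigma)\|\leq\rho\}\leq n\cP_*+o(n)$.
\end{corollary}
\begin{proof}
Take $m$ from Proposition~\ref{prop_chi} and $1<\lambda_0<1/\chi$. Choose $\rho$ such that $\Phi_m(0,x)-\Phi_m(0,0)\leq|x|^2/(2\lambda_0)$ for $|x|\leq\lambda_0\sqrt D\rho$. For $\|M\|\leq\rho$ put $h_v=\lambda_0M\SIGMA_v$. Then $\sum_v|h_v|^2=\lambda_0^2n\|M\|^2$, and $\sum_v\ip{h_v}{\sigma_v}=\lambda_0n\|M\|^2$ whenever $R(\sigma)=M$. Proposition~\ref{prop_guerra} gives
$$\E\max_{R(\sigma)=M}H_W(\sigma)\leq n\cP_*-\lambda_0n\|M\|^2/2.$$
Now use~\eqref{eqplant} and concentration.
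\end{proof}

\subsection{Large overlaps}
At $\lambda_*$ no colouring beats $n\cP_*$ by a linear amount, by~\eqref{eqtransport}. To get beyond $\lambda_*$ we need colourings of large overlap to fall strictly short.

\begin{proposition}\label{prop_large}
For every $\rho\in(0,1)$ we have
$\limsup n^{-1}\E\max\{H_{Y^{\lambda_*}}(\sigma):\sigma\in\Sigma_n,\ \|R(\sigma)\|\geq\rho\}<\cP_*$.
\end{proposition}

The proof, in Section~\ref{sec_large}, looks at the rare vertices on which the planted colouring exerts a field of large size $\ell$. The posterior remains uncertain about such a vertex to the extent $\exp(-O(\ell))$. A near-optimal colouring, by contrast, follows the field except with probability $\exp(-\Omega(\ell^2))$. Making these fields less variable thus lowers the likelihood ratio and leaves the optimum almost unchanged. If the proposition failed, we could use this slack to raise the optimum at a cost in divergence smaller than Proposition~\ref{prop_guerra} permits.

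\begin{corollary}\label{cor_flat}
There is $\lambda_1>\lambda_*$ such that $\E\,\OPT(Y^{\lambda_1})\leq\E\,\OPT(W)+o(n)$.
\end{corollary}
\begin{proof}
Take $\lambda_0,\rho$ from Corollary~\ref{cor_small} and let $\cP_*-\eps$ be the upper limit in Proposition~\ref{prop_large}. Put $\lambda_1=\min\{\lambda_0,\lambda_*+\eps/D\}$, which exceeds $\lambda_*$ as $\lambda_*\leq1$. By~\eqref{eqplant}, \eqref{eqagree} and concentration, $\E\,\OPT(Y^{\lambda_1})\leq n\cP_*+o(n)$. Now apply~\eqref{eqlower}.
\end{proof}

\subsection{Four communities}
Finally, we need the location of the threshold for $q=4$. The inequality behind it is due to Mossel, Sly and Sohn~\cite{MSS}. We give a short direct proof in Section~\ref{sec_four}.

\begin{proposition}\label{prop_four}
We have $\lambda_*(4)=1$.
\end{proposition}

Section~\ref{sec_main} transfers these results to $\G$.

\section{Proofs of Propositions~\ref{prop_guerra} and~\ref{prop_chi}}\label{sec_parisi}

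We begin with the basic analytic properties of $\Phi_m$.

\begin{lemma}\label{lem_pde}
The map $m\mapsto\Phi=\Phi_m$ extends to $\cM$ so that the following hold.
\begin{enumerate}[(i)]
\item $\Phi(s,\cdot)$ is $\sqrt D$-Lipschitz and invariant under the maps $O_\pi$. Moreover, $\Phi$ is non-increasing in $s$, and $f\leq\Phi(s,\cdot)\leq f+D\sqrt{1-s}$.
\item For $s<t<1$ each spatial derivative of positive order is bounded on $[0,s]\times\RR^D$ in terms of $s,t$ and an upper bound on $m(t)$. In integrated form,
\begin{align}\label{eqpde}
2\partial_s\Phi+\Delta\Phi+m(s)(|\nabla\Phi|^2-D)=0.
\end{align}
\item If $m^{(j)}\to m$ almost everywhere, then $\Phi_{m^{(j)}}\to\Phi_m$ together with all spatial derivatives, uniformly on $[0,s]\times\RR^D$ for every $s<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider step functions first. The recursion~\eqref{eqrec} solves~\eqref{eqpde} and preserves order, symmetry and Lipschitz constants. Subtract the equations for $m$ and $m'$. It\^o's formula gives, for $\delta=\Phi_{m'}-\Phi_m$ and $s<t<1$,
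\begin{align}\label{eqFK}
\delta(s,x)=\E\,\delta(t,\tilde X_t)+\frac12\E\int_s^t(m'(r)-m(r))\big(|\nabla\Phi_m(r,\tilde X_r)|^2-D\big)\dd r.
\end{align}
Here $\tilde X_s=x$ and $\mathrm d\tilde X=\frac12m'(\nabla\Phi_m+\nabla\Phi_{m'})\dd r+\mathrm dB$ for a Brownian motion $B$. So the solution decreases when $m$ increases, and increases with its terminal value. Comparison with $m=0$ and with the stationary solutions $\ip{e_a}x$ gives the two bounds in (i). The shift $\Phi_m(s-r,x)$ solves~\eqref{eqpde} with a smaller coefficient and a larger terminal value, which gives monotonicity in $s$. Further, (i) and~\eqref{eqFK} imply
$$\sup|\Phi_{m'}-\Phi_m|\leq D\sqrt{1-t}+\frac D2\int_0^t|m'-m|\qquad(0<t<1).$$
This yields the extension and the uniform convergence in (iii).

With $T_r$ the heat semigroup, Duhamel's formula reads
$$\nabla\Phi(s)=T_{t-s}\nabla\Phi(t)+\frac12\int_s^tm(r)\nabla T_{r-s}|\nabla\Phi(r)|^2\dd r.$$
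The operator $\nabla T_r$ maps the H\"older space $C^a$ to $C^{a+1/2}$ with norm $O(r^{-3/4})$. Hence a $C^a$ bound on $\nabla\Phi$ over $[0,t]$ gives a $C^{a+1/2}$ bound over $[0,t']$ for every $t'<t$. Starting from $|\nabla\Phi|\leq\sqrt D$ we obtain the bounds in (ii). By interpolation the derivatives converge as well, so (ii) passes to the limit.
\end{proof}

By the same computation, \eqref{eqFK} holds for all $m,m'\in\cM$. We approximate $m\in\cM$ by the positive step functions $m^{(j)}(s)=m(\lfloor js\rfloor/j)+1/j$. They converge to $m$ almost everywhere and at $0$, and $\limsup_j\cP(m^{(j)})\leq\cP(m)$.

Next we recall Ruelle's cascades~\cite{Ruelle} in their zero-temperature form. Suppose that $m=m_j$ on $[s_j,s_{j+1})$, where $0=s_0<\cdots<s_{k+1}=1$ and $0<m_0<\cdots<m_k$. Take the rooted tree of depth $k$ in which every inner node has countably many children. Independently for each node of depth $j-1$, label its children by the points of a Poisson process of intensity $m_j\exp(-m_jt)\dd t$. For a leaf $\alpha$ let $\xi_\alpha$ be the sum of the labels on its path.

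Attach to every node of depth $j\in\{0,\ldots,k\}$ an independent copy of a Gaussian vector $\omega_j$, and let $\omega^\alpha$ list the vectors on the path to $\alpha$. For a Lipschitz function $U(\omega_0,\ldots,\omega_k)$ put $U_k=U$ and $U_{j-1}=m_j^{-1}\log\E_{\omega_j}\exp(m_jU_j)$. Then
\begin{align}\label{eqcascade}
\frac1{m_0}\log\E\exp\Big(m_0\sup_\alpha\{\xi_\alpha+U(\omega^\alpha)\}\Big)=U_{-1}+b_m,
\end{align}
with a finite constant $b_m$ that depends only on $m$. Indeed, add independent copies of a variable $X$ to the points of the Poisson process with parameter $m_j$. The supremum has the law of $m_j^{-1}(\log\E\exp(m_jX)+\gamma)$, where $\gamma$ is standard Gumbel. Since $\E\exp(t\gamma)<\infty$ for $t<1$, induction from the leaves gives~\eqref{eqcascade}.

Put $s(\alpha,\alpha')=s_{j+1}$ if the last common node of $\alpha,\alpha'$ has depth $j$. Sums along paths produce Gaussian processes with covariance proportional to $s(\alpha,\alpha')$ or to $s(\alpha,\alpha')^2$.

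\begin{proof}[Proof of Proposition~\ref{prop_guerra}]
We may assume that $m$ is a positive step function. Take independent centred Gaussian processes $(z_{\alpha,v})_\alpha$ in $\RR^D$ with covariance $s(\alpha,\alpha')I$, a real one $(y_\alpha)_\alpha$ with covariance $nDs(\alpha,\alpha')^2/2$, and $g_0\sim N(0,D^2/2)$. For $\sigma\in\Sigma_n$ let
\begin{align*}
X_1(\sigma,\alpha)&=H_W(\sigma)+g_0+y_\alpha,&X_2(\sigma,\alpha)&=\sum_v\ip{z_{\alpha,v}}{\sigma_v}.
\end{align*}
The covariance of $X_1$ exceeds that of $X_2$ by $n\|R(\sigma,\sigma')-s(\alpha,\alpha')I\|^2/2$, which vanishes on the diagonal. Add $\xi_\alpha+\sum_v\ip{h_v}{\sigma_v}$ to both processes. By Slepian's inequality, applied given $\xi$, the first supremum is stochastically dominated by the second.

Now apply $m_0^{-1}\log\E\exp(m_0\,\cdot)$ and~\eqref{eqcascade}. The first supremum gives at least the left side of the proposition plus $\frac{nD}2\int sm(s)\dd s+b_m$. In the second we drop the constraint $\sigma\in\Sigma_n$, so that the recursion factorises over the vertices. It gives at most $\sum_v\Phi_m(0,h_v)+\frac{nD}2\int m(s)\dd s+b_m$.
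\end{proof}

Fix $m\in\cM$ and write $\Phi=\Phi_m$. By symmetry there are numbers $\chi,\kappa$ such that
\begin{align*}
\nabla\Phi(0,0)&=0,&\nabla^2\Phi(0,0)&=\chi I,&\nabla^3\Phi(0,0)&=\frac\kappa q\sum_ae_a^{\otimes3}.
\end{align*}
The squared norm of the last tensor is $D(q-2)\kappa^2$. The following inequality shows that it cannot be small.

\begin{lemma}\label{lem_skew}
We have $2\kappa\geq\chi(\chi+m_0)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem_pde}(iii) we may assume that $m$ is a positive step function. Let $(z_{\alpha,a})_\alpha$, $1\leq a\leq q$, be independent real Gaussian processes with covariance $qs(\alpha,\alpha')$. Given $\xi$, the variables $\eta_a=\sup_\alpha(\xi_\alpha+z_{\alpha,a})$ are independent with a common distribution function $F$. For $y\in\RR^q$ let
$$Z(y)=\E\exp\big(m_0\max_a(y_a+\eta_a)\big)=\int_\RR m_0\exp(m_0t)\,\E\Big[1-\prod_aF(t-y_a)\Big]\dd t.$$
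Take forward differences of step $\eps$ in each of $y_1,\ldots,y_j$ at $y=0$. The result is
$$(-1)^{j+1}\int_\RR m_0\exp(m_0t)\,\E\big[(F(t)-F(t-\eps))^jF(t)^{q-j}\big]\dd t.$$
By Cauchy--Schwarz, the square of this quantity for $j=2$ is at most the product of those for $j=1$ and $j=3$.

The average of $z_{\alpha,a}$ over $a$ is independent of the deviations from it, which have covariance $s(\alpha,\alpha')\ip{e_a}{e_b}$. Hence~\eqref{eqcascade} shows that $Z$ is a constant multiple of $\exp(m_0\varphi)$, where
$$\varphi(y)=\Phi\Big(0,\frac1q\sum_ay_ae_a\Big)+\frac1q\sum_ay_a.$$
In particular $Z$ is smooth, and letting $\eps\to0$ gives $(\partial_{12}Z)^2\leq\partial_1Z\cdot\partial_{123}Z$ at the origin. There we have $\partial_1\varphi=1/q$, $\partial_{12}\varphi=-\chi/q^2$ and $\partial_{123}\varphi=2\kappa/q^3$. The inequality thus reads $(\chi-m_0)^2\leq2\kappa-3m_0\chi+m_0^2$, which is the assertion.
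\end{proof}

Let $X_0=0$ and $\mathrm dX_s=m(s)\nabla\Phi(s,X_s)\dd s+\mathrm dB_s$ on $[0,1)$. Differentiating~\eqref{eqpde} and using It\^o's formula, we find that along this process
\begin{align}\label{eqito}
\mathrm d\nabla\Phi&=\nabla^2\Phi\dd B,&\mathrm d\nabla^2\Phi&=-m(\nabla^2\Phi)^2\dd s+\nabla^3\Phi\dd B.
\end{align}

\begin{lemma}\label{lem_strict}
We have $\chi>m_0$.
\end{lemma}
\begin{proof}
Let $w=\Delta\Phi-m_0(D-|\nabla\Phi|^2)$. By~\eqref{eqito}, the drift of $w(s,X_s)$ is $-(m(s)-m_0)\|\nabla^2\Phi\|^2\leq0$. By Lemma~\ref{lem_pde}, $w\geq-2\partial_s\Phi\geq0$. Therefore, for almost every $s$,
$$D(\chi-m_0)=w(0,0)\geq-2\,\E\,\partial_s\Phi(s,X_s).$$
As $X_s$ has a positive density, $\chi\leq m_0$ would force $\partial_s\Phi=0$ almost everywhere, and hence $\Phi(0,\cdot)=f$. But $\Phi(0,\cdot)$ is smooth and $f$ is not.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_chi}]
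Since $\Phi_m(0,0)\geq0$, the members of a minimising sequence satisfy $m(s)\leq C(1-s)^{-2}$. Helly's theorem, Lemma~\ref{lem_pde}(iii) and Fatou's lemma yield a minimiser $m$.

Put $\Gamma(s)=D^{-1}\E|\nabla\Phi(s,X_s)|^2\leq1$. By~\eqref{eqito},
\begin{align}\label{eqGamma}
D\Gamma'(s)&=\E\|\nabla^2\Phi\|^2,&D\Gamma''(s)&=\E\big[\|\nabla^3\Phi\|^2-2m(s)\operatorname{tr}((\nabla^2\Phi)^3)\big],
\end{align}
where $\Gamma''$ is a right derivative and is right-continuous. Thus $\Gamma(0)=0$ and $\Gamma'(0)=\chi^2$. Because $q\geq4$, Lemmas~\ref{lem_skew} and~\ref{lem_strict} give
\begin{align}\label{eqconvex}
\Gamma''(0)=(q-2)\kappa^2-2m_0\chi^3\geq\frac{\chi^2(\chi+m_0)^2}2-2m_0\chi^3=\frac{\chi^2(\chi-m_0)^2}2>0.
\end{align}
So $\Gamma$ is strictly convex near $0$. By~\eqref{eqGamma} it is also convex on any interval where $m=0$.

Let $m'\in\cM$ with $m'-m$ bounded. Apply~\eqref{eqFK} to $m+\eps(m'-m)$, and let $t\to1$ and then $\eps\to0$. Minimality gives
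\begin{align}\label{eqopt}
\int_0^1(m'(s)-m(s))(\Gamma(s)-s)\dd s\geq0.
\end{align}
If $m=0$ identically, then convexity gives $\Gamma(s)<s$ on $(0,1)$, and $m'=1$ violates~\eqref{eqopt}. Hence $m$ is the distribution function of a non-zero measure on $[0,1)$. Move the mass near one point of its support to an arbitrary point of $[0,1)$. Then~\eqref{eqopt} shows that every point of the support maximises $J(s)=\int_0^s(\Gamma(r)-r)\dd r$.

Let $s_0$ be the least point of the support. If $s_0>0$, then $\Gamma(s_0)=s_0$ and $\Gamma'(s_0)\leq1$. This is impossible, because convexity on $[0,s_0]$ and~\eqref{eqconvex} give $\Gamma(s_0)<s_0\Gamma'(s_0)$. Thus $s_0=0$ and $J\leq0$. Since
$$J(s)=(\chi^2-1)s^2/2+\Gamma''(0)s^3/6+o(s^3),$$
\eqref{eqconvex} forces $\chi<1$. Consequently $J<0$ on some interval $(0,\eps)$. So $0$ is an isolated point of the support, and $m_0>0$.
\end{proof}

\section{Proof of Proposition~\ref{prop_large}}\label{sec_large}

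Write $\lambda=\lambda_*$, $Y=Y^\lambda$ and $\Lambda=\Lambda_\lambda$, and suppose that the proposition fails. By concentration, along a subsequence there are matrices $M_n\to M\neq0$ such that $\Omega=\{\sigma\in\Sigma_n:R(\sigma)=M_n\}$ satisfies
\begin{align}\label{eqcontra}
\E\max_{\sigma\in\Omega}H_Y(\sigma)\geq n\cP_*-o(n).
\end{align}
Choose a unit vector $u$ with $Mu\neq0$, and put $f_*=f(Mu)>0$. We use a large number $\ell$ and a number $\theta>0$ that is small in terms of $\ell$. Set
\begin{align*}
\zeta&=\exp(-\ell^{3/2}),&k&=\lfloor\theta^5n\rfloor.
\end{align*}
The constants $c,C$ may depend on $q$, $M$ and $u$, but not on $\ell,\theta,n$. Terms $o(\cdot)$ refer to $n\to\infty$ with $\ell,\theta$ fixed.

Given $\SIGMA$, let $A$ consist of the first $\lfloor\theta^4n/q\rfloor$ vertices of each colour class, and let $B=V_n\setminus A$. For $v\in A$ decompose the row $(Y_{vw})_{w\in B}$ orthogonally as
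\begin{align*}
Y_{vw}&=n^{-1/2}\ip{y_v}{\SIGMA_w}+Y^\perp_{vw},&\sum_{w\in B}Y^\perp_{vw}\SIGMA_w&=0.
\end{align*}
Then $y_v$ has law $\nu_v=N(\lambda\SIGMA_v,(n/|B|)I)$, and $Y_v^\perp$ is a projection of a standard Gaussian vector. The $y_v$, the $Y_v^\perp$ and the remaining entries of $Y$ are independent given $\SIGMA$. The field that $B$ exerts on $v$ under a colouring $\sigma$ is
\begin{align}\label{eqfield}
\frac1{\sqrt n}\sum_{w\in B}Y_{vw}\sigma_w&=R_B(\sigma)y_v+z_v(\sigma),&
R_B(\sigma)&=\frac1n\sum_{w\in B}\sigma_w(\SIGMA_w)^\top,&
z_v(\sigma)&=\frac1{\sqrt n}\sum_{w\in B}Y^\perp_{vw}\sigma_w.
\end{align}

We now define the perturbation. Let $s_v$ be a uniform sign and let $b_v$ be independent and uniform in the unit ball. Let $\pi$ be the law of $(\ell+s_v)u+b_v$ and $\pi'$ the law of $(\ell+\zeta)u+b_v$. Both have densities with respect to $\nu_v$ that are bounded in terms of $\ell$. So $\nu_v\geq\theta\pi$ for small $\theta$, and we may generate the $y_v$ as follows. Put each $v\in A$ into a set $\cS$ independently with probability $\theta$. For $v\in\cS$ let $y_v=(\ell+s_v)u+b_v$, and otherwise draw $y_v$ from $(\nu_v-\theta\pi)/(1-\theta)$. Note that $\E|\cS|=k+O(1)$.

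{\em Obtain $Y'$ from $Y$ by replacing $s_v$ with $\zeta$ for all $v\in\cS$.} This changes $\nu_v$ to $\nu_v+\theta(\pi'-\pi)$, whose chi-square divergence from $\nu_v$ is $O_\ell(\theta^2)$. Summing over $v\in A$ and using~\eqref{eqKL}, we get
\begin{align}\label{eqKLpert}
\KL(Y'\|W)\leq\E\Lambda(Y')+O_\ell(\theta)k+o(n).
\end{align}

\begin{lemma}\label{lem_bayes}
We have $\E\Lambda(Y')\leq\zeta^2\exp(C\ell)k+o(n)$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact_LM}, $\E\Lambda(Y)=o(n)$. Condition on $\SIGMA$ and $\cS$ and make the replacements one at a time. At the step for $v$, let $\phi(t)$ be the value of $\Lambda$ when $y_v=(\ell+t)u+b_v$. The function $\phi$ is independent of $s_v$, so it suffices to prove
\begin{align}\label{eqonestep}
\E\big[\phi(\zeta)-(\phi(1)+\phi(-1))/2\big]\leq\zeta^2\exp(C\ell).
\end{align}
Let $\mu$ be the probability measure on colourings $\tau$ given by the summands of~\eqref{eqLambda} at $t=0$, and write $\mu[\cdot]$ for its expectation. Put $X(\tau)=\lambda\ip{R_B(\tau)u}{\tau_v}$ and $r(\tau)=|R_B(\tau)u|\leq D$. Then $\phi(t)-\phi(0)=\log\mu[\exp(tX)]$ and $|X|\leq Cr$. With $X'$ an independent copy of $X$ under $\mu$, we obtain
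\begin{align*}
\phi(\zeta)-\phi(0)&\leq C\zeta\mu[r],&
\frac{\phi(1)+\phi(-1)}2-\phi(0)&=\frac12\log\mu^{\otimes2}[\cosh(X-X')]\geq c\operatorname{Var}_\mu(X).
\end{align*}

Given the other colours, $\tau_v$ has weights $\exp(\lambda\ip{h}{\tau_v}+O(1))$, where $h=n^{-1/2}\sum_{w\neq v}Y_{vw}\tau_w$ is computed from the current array. By~\eqref{eqfield}, $|h|\leq C\ell+|z(\tau)|$, where
$$z(\tau)=z_v(\tau)+n^{-1/2}\sum_{w\in A\setminus\{v\}}W_{vw}\tau_w.$$
Thus each colour has conditional probability at least $\exp(-C\ell-C|z|)$. Since $R_B(\tau)$ does not depend on $\tau_v$, it follows that $\operatorname{Var}_\mu(X)\geq\mu[r^2\exp(-C\ell-C|z|)]$. Maximising a quadratic in $r$, we bound the bracket in~\eqref{eqonestep} by $\zeta^2\mu[\exp(C\ell+C|z|)]$.

Let $\mu_0$ be the measure defined like $\mu$ with all terms involving $v$ deleted. Since $\sum_a\exp(\lambda\ip h{e_a})\geq q$, the $\mu$-law of $(\tau_w)_{w\neq v}$ has density at most $\exp(C\ell+C|z|)$ with respect to $\mu_0$. Moreover, $\mu_0$ is independent of $z$, and each $z(\tau)$ is a centred Gaussian vector of bounded covariance. Hence $\E\mu[\exp(C|z|)]\leq\exp(C'\ell)$, which proves~\eqref{eqonestep}.
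\end{proof}

To estimate $\OPT(Y')$ we need a near-optimal colouring on which the residual fields $z_v$ have Gaussian tails. We find one by adding dummy vertices that reward large fields. For $t\geq1$ put $\psi(z)=\max\{4Df(z)-t,0\}$. The numbers $\ip{e_a}z$ sum to zero and their squares sum to $q|z|^2$, so $f(z)\geq|z|/\sqrt D$. Therefore
\begin{align}\label{eqpsi}
\psi(z)\geq2\sqrt D|z|+1\qquad\text{if }|z|>t.
\end{align}
Given $\SIGMA$, let $\tilde z_1,\ldots,\tilde z_k$ be fresh independent copies of the process $z_v(\cdot)$.

\begin{lemma}\label{lem_dummy}
We have $\E\max_{\sigma\in\Sigma_n}\{H_Y(\sigma)+2\sum_{i\leq k}\psi(\tilde z_i(\sigma))\}\leq n\cP_*+C\exp(-ct^2)k+o(n)$.
\end{lemma}
\begin{proof}
The maximum is convex in the $\tilde z_i$. By Jensen's inequality we may therefore replace $\tilde z_i(\sigma)$ with $n^{-1/2}\sum_{w\in V_n}g_{iw}\sigma_w$ for independent standard Gaussians $g_{iw}$. These fields no longer depend on $\SIGMA$. For $a\in\{0,e_1,\ldots,e_q\}^k$ let $|a|$ count the non-zero entries, and put
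$$T_a=\max_{\sigma\in\Sigma_n}\Big\{H_Y(\sigma)+8D\sum_i\ip{a_i}{\tilde z_i(\sigma)}\Big\}.$$
The maximum in the lemma equals $\max_a\{T_a-2t|a|\}$.

Let $\bar T_a(Y)$ be the expectation of $T_a$ over the $g_{iw}$. The added term has the form $\sum_w\ip{h_w}{\sigma_w}$ with $\E\sum_w|h_w|^2\leq C|a|$. Proposition~\ref{prop_chi} gives $\Phi_m(0,x)-\Phi_m(0,0)\leq C|x|^2$ for the minimiser $m$. So Proposition~\ref{prop_guerra} yields $\E\bar T_a(W)\leq n\cP_*+C_1|a|$ for a constant $C_1$.

The function $\bar T_a$ is $O(\sqrt n)$-Lipschitz and depends only on the number of entries of each kind in $a$. By concentration, $Z=\max_a\{\bar T_a-C_1|a|\}$ satisfies $\E Z(W)\leq n\cP_*+o(n)$. By~\eqref{eqtransport} and $\KL(Y\|W)=o(n)$, the same bound holds for $\E Z(Y)$.

Finally, $T_a$ is $C\sqrt{|a|}$-Lipschitz in $(g_{iw})$. For every $s>0$, Gaussian concentration therefore gives
\begin{align*}
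\E\big[\max_a\{T_a-2t|a|\}\mid Y\big]&\leq\frac1s\log\sum_a\exp\big(sZ(Y)+(Cs+Cs^2-2ts)|a|\big)\\
&=Z(Y)+\frac ks\log\big(1+q\exp(Cs+Cs^2-2ts)\big).
\end{align*}
Take $s$ to be a small constant multiple of $t$.
\end{proof}

\begin{lemma}\label{lem_map}
For large $\ell$ we have $\E\,\OPT(Y')\geq n\cP_*+(\zeta f_*-C\exp(-c\ell^2)-C\theta)k-o(n)$.
\end{lemma}
\begin{proof}
Let $\gamma>0$ be the difference between $f_*$ and the largest value $\ip{Mu}{e_a}$ that is smaller than $f_*$. Take $t=\gamma\ell/(8\sqrt D)$. We write $\delta$ for any bound of the form $C(\exp(-c\ell^2)+\theta)k+o(n)$.

Obtain $\hat H$ from $H_Y$ by deleting the terms with both vertices in $A$. A union bound over the colourings of $A$ gives
$$\E\max|\hat H-H_Y|\leq C|A|^{3/2}n^{-1/2}\leq C\theta^6n\leq\delta,$$
where the maximum is over all colourings. Choose $N\in\{0,\ldots,k-1\}$ uniformly and independently, and let $\hat\sigma$ maximise $\hat H+\sum_{i\leq N}\psi(\tilde z_i)$ over $\Omega$.

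\smallskip\noindent{\em Step 1: $\hat\sigma$ is nearly optimal.}
Since $\psi\geq0$,
$$\hat H(\hat\sigma)\geq2\max_\Omega\hat H-\max_{\Sigma_n}\Big\{\hat H+2\sum_{i\leq k}\psi(\tilde z_i)\Big\}.$$
Hence~\eqref{eqcontra} and Lemma~\ref{lem_dummy} show that
\begin{align}\label{eqnear}
n\cP_*-\delta\leq\E H_Y(\hat\sigma)\leq\E\,\OPT(Y)\leq n\cP_*+\delta.
\end{align}

\smallskip\noindent{\em Step 2: few residual fields are large.}
Fix $v\in A$ and condition on $v\in\cS$. The functions
$$Q_j(\sigma)=\hat H(\sigma)-\ip{\sigma_v}{z_v(\sigma)}+\sum_{i\leq j}\psi(\tilde z_i(\sigma))$$
are independent of $z_v$. If $\sigma^\circ$ maximises $Q_N$ over $\Omega$, then $\pr[|z_v(\sigma^\circ)|>t]\leq C\exp(-ct^2)$.

Suppose that $|z_v(\sigma^\circ)|\leq t<|z_v(\hat\sigma)|$. The optimality of $\hat\sigma$ gives $Q_N(\hat\sigma)\geq Q_N(\sigma^\circ)-2\sqrt D|z_v(\hat\sigma)|$. By~\eqref{eqpsi}, adding $\psi(z_v)$ to $Q_N$ then raises its maximum over $\Omega$ by at least one. But $(Q_N,Q_N+\psi(z_v))$ has the same law as $(Q_N,Q_{N+1})$. By Markov's inequality this event has probability at most
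$$\E\big[\max_\Omega Q_{N+1}-\max_\Omega Q_N\big]=\frac1k\E\big[\max_\Omega Q_k-\max_\Omega Q_0\big]\leq\frac\delta k.$$
The last bound follows from~\eqref{eqcontra} and Lemma~\ref{lem_dummy}, because omitting $\ip{\sigma_v}{z_v(\sigma)}$ and conditioning on $v\in\cS$ change the expected maxima by $o(n)$. Summing over $v$, we obtain
$$\E|\{v\in\cS:|z_v(\hat\sigma)|>t\}|\leq\delta.$$

\smallskip\noindent{\em Step 3: almost all of $\cS$ follows the field.}
Let $T$ be the set of $v\in\cS$ with $|z_v(\hat\sigma)|\leq t$ and $\ip{Mu}{\hat\sigma_v}<f_*$. We have $\|R_B(\hat\sigma)-M\|\leq C\theta^4+o(1)$. Hence for $v\in T$ the field~\eqref{eqfield} is within $t+C$ of $\ell Mu$. Recolour all of $T$ with a colour $e_a$ such that $\ip{Mu}{e_a}=f_*$. The fields~\eqref{eqfield} do not change, so for large $\ell$ this raises $\hat H$ by at least $\gamma\ell|T|/2$.

We restore equal class sizes by recolouring at most $|T|$ further vertices. W.h.p.\ the matrix $Y/\sqrt n$ has operator norm at most $C$. On this event the fields $h_v=n^{-1/2}\sum_{w\neq v}Y_{vw}\sigma_w$ of any colouring $\sigma$ satisfy $\sum_v|h_v|^2\leq Cn$. So each oversized class has at least $n/(2q)\geq|T|$ vertices with $|h_v|\leq C$. Recolouring $j$ such vertices changes $H_Y$ by at most $Cj$, where the operator norm bounds the quadratic term. For large $\ell$ we conclude that w.h.p.
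$$|T|\leq\OPT(Y)-H_Y(\hat\sigma)+2\max|\hat H-H_Y|.$$
By~\eqref{eqnear}, $\E|T|\leq\delta$.

\smallskip\noindent{\em Step 4: the gain.}
By~\eqref{eqfield},
$$H_{Y'}(\hat\sigma)-H_Y(\hat\sigma)=\sum_{v\in\cS}(\zeta-s_v)\ip{R_B(\hat\sigma)u}{\hat\sigma_v}.$$
The inner products are bounded. By Steps 2 and 3 they equal $f_*+O(\theta^4)+o(1)$ outside a set of expected size at most $\delta$. As $\E\sum_{v\in\cS}s_v=0$, the sum has expectation at least $\zeta f_*k-\delta$. Together with~\eqref{eqnear} this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_large}]
Let $m$ be the minimiser from Proposition~\ref{prop_chi}. Proposition~\ref{prop_guerra} without fields and the entropy inequality give
$$m_0\big(\E\,\OPT(Y')-n\cP_*\big)\leq\KL(Y'\|W).$$
Insert~\eqref{eqKLpert} and Lemmas~\ref{lem_bayes} and~\ref{lem_map}. Divide by $k$, let $n\to\infty$ along the subsequence, and then let $\theta\to0$. We obtain
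$$m_0\big(\zeta f_*-C\exp(-c\ell^2)\big)\leq\zeta^2\exp(C\ell).$$
Since $m_0f_*>0$ and $\zeta=\exp(-\ell^{3/2})$, this is false for large $\ell$.
\end{proof}

\section{Proof of Proposition~\ref{prop_four}}\label{sec_four}

Let $q=4$, and let $\Psi(S)$ be the second moment matrix of $\E[e\mid S^{1/2}e+g]$. The matrix $\Psi(S)$ is increasing in $S$, and the I-MMSE identity gives $\nabla\Xi=\Psi/2$. By symmetry $\Psi(rI)=\psi(r)I$ for a scalar function $\psi$.

Suppose that $\lambda_*<1$. As $\Xi(S)\leq\operatorname{tr}(S)/2$, the function $\Xi(S)-\|S\|^2/4$ then has a maximiser $S\neq0$. Let $r>0$ be its top eigenvalue, with unit eigenvector $w$. Varying $S$ in the direction $ww^\top$ gives $r=\ip w{\Psi(S)w}\leq\psi(r)$. So it suffices to show that $\psi(r)<r$ for $r>0$.

We may take $e_1,\ldots,e_4$ to be the sign vectors in $\RR^3$ with product one. Put $t_i=\tanh(\sqrt r\,y_i)$, where $y=\sqrt r\,e+g$. The posterior mean of the first coordinate is $(t_1+t_2t_3)/(1+t_1t_2t_3)$. Let $\E_0$ refer to the law under which the three signs are independent. The true law of $y$ has density $1+t_1t_2t_3$ with respect to it. With $p=p(r)=\E t_1^2$, symmetry under $t_1\mapsto-t_1$ gives
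$$1-\psi(r)=\E_0\frac{(1-t_1^2)(1-t_2^2t_3^2)}{1+t_1t_2t_3}\geq(1-p)(1-p^2).$$
Thus $\psi\leq p+p^2-p^3$. Moreover, $p(0)=0$, and the standard formula for the derivative of the mean square error reads $p'=\E(1-t_1^2)^2$.

The variable $|t_1|$ is distributed as $|\tanh X|$ with $X\sim N(r,r)$. Choose $a>0$ with $a\E X^2=p$. The function $\tanh^2x-ax^2$ has mean zero and changes sign once in $|x|$, from positive to negative. Multiplying it by the increasing function $\tanh^2x+ax^2$ of $|x|$ gives $\E t_1^4\leq a^2\E X^4<3p^2$. Consequently, for $r>0$,
$$(p+p^2-p^3)'<(1+2p-3p^2)(1-2p+3p^2)\leq1.$$
Hence $\psi(r)<r$.\qed

\section{Proofs of the main results}\label{sec_main}

Let $p=d/n$ and let $A_{vw}$ indicate the edges of $\G$. Define
$$\tilde Y_{vw}=\operatorname{sign}(\din-\dout)\frac{A_{vw}-p}{\sqrt{p(1-p)}}=\tilde W_{vw}+\frac{\lambda_n}{\sqrt n}K_{vw}(\SIGMA).$$
We condition on $\SIGMA$. The edge probabilities are $p+(\din-\dout)K_{vw}(\SIGMA)/(qn)=p(1+O(d^{-1/2}))$. So the $\tilde W_{vw}$ are independent and centred, with variance $1+O(d^{-1/2})$ and third absolute moment $O(p^{-1/2})$.

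All $\sigma\in\Sigma_n$ have the same number of monochromatic pairs. By Bayes' formula,
\begin{align}\label{eqposterior}
\pr[\SIGMA=\sigma\mid\G]&\propto\exp(\beta_nH_{\tilde Y}(\sigma)),&
\beta_n&=\frac{\sqrt{d(1-p)}}q\Big|\log\frac{\din(n-\dout)}{\dout(n-\din)}\Big|=\lambda_n+O(d^{-1/2}).
\end{align}
Put $F_\beta(Y)=(\beta n)^{-1}\log\sum_{\sigma\in\Sigma_n}\exp(\beta H_Y(\sigma))$ and $F_\infty=\OPT/n$. Then
\begin{align}\label{eqbeta}
|F_\beta-F_{\beta'}|\leq|1/\beta-1/\beta'|\log q.
\end{align}

\begin{lemma}\label{lem_univ}
For any deterministic arrays $U=U_n$ and any $\beta\in(0,\infty]$, w.h.p.
$$|F_\beta(\tilde W+U)-\E F_\beta(W+U)|\leq Cd^{-1/6}+o(1).$$
\end{lemma}
\begin{proof}
For finite $\beta$ and $j\leq3$, the $j$-th derivative of $F_\beta$ in one entry is $O(\beta^{j-1}n^{-1-j/2})$. Replace the entries of $\tilde W$ by those of $W$ one at a time and expand to third order. This changes the expectation by $O((\beta+\beta^2)d^{-1/2})$, which suffices for $\beta\leq d^{1/6}$. For larger $\beta$ use~\eqref{eqbeta} with $\beta'=d^{1/6}$. Finally, one edge changes $F_\beta$ by $O(n^{-1}d^{-1/2})$. The Efron--Stein inequality therefore bounds the variance by $O(1/n)$.
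\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Take $\lambda_1$ from Corollary~\ref{cor_flat}, and let $\eta$ denote a bound of the form $Cd^{-1/6}+o(1)$. By that corollary, Lemma~\ref{lem_univ} and~\eqref{eqplant}, w.h.p.
$$\max_{\sigma\in\Sigma_n}\Big\{H_{\tilde Y}(\sigma)+\frac{(\lambda_1-\lambda_n)n}2\|R(\sigma)\|^2\Big\}\leq\OPT(\tilde W)+\eta n\leq\OPT(\tilde Y)+\eta n.$$
By~\eqref{eqposterior}, $L_{\G}(\sigma)=\beta_n(\OPT(\tilde Y)-H_{\tilde Y}(\sigma))/n$. For large $d_0$ and $n$ we have $\lambda/2\leq\beta_n\leq2\lambda$. So (i) follows from~\eqref{eqagree}.

For (ii), Fact~\ref{fact_LM} gives $\E\Lambda_\lambda(Y^\lambda)=\Omega(n)$, whereas $\E\Lambda_\lambda(W)\leq0$ by Jensen's inequality. As $\Lambda_\lambda$ is $O(\sqrt n)$-Lipschitz, \eqref{eqtransport} shows that $\KL(Y^\lambda\|W)=\Omega(n)$. The density of $Y^\lambda$ with respect to $W$ is $\exp(\lambda nF_\lambda)/\E\exp(\lambda nF_\lambda(W))$. Another application of Jensen's inequality yields a constant $c_1>0$ such that, for large $n$,
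$$\E F_\lambda(Y^\lambda)-\E F_\lambda(W)\geq\frac{\KL(Y^\lambda\|W)}{\lambda n}\geq c_1.$$
By Lemma~\ref{lem_univ} and~\eqref{eqbeta}, w.h.p.\ $F_{\beta_n}(\tilde Y)-F_{\beta_n}(\tilde W)\geq c_1-\eta$. Hence~\eqref{eqplant} and~\eqref{eqposterior} bound the posterior probability of $\{\sigma:\|R(\sigma)\|^2\leq c_1/\lambda\}$ by
$$\exp\big(\beta_nn(F_{\beta_n}(\tilde W)+c_1/2+o(1)-F_{\beta_n}(\tilde Y))\big)\leq\exp(-\beta_nc_1n/4),$$
provided that $d_0$ is large. By~\eqref{eqagree}, all other colourings have agreement at least $c_1/(\lambda D)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_main}]
The first two assertions follow from Theorem~\ref{thm_main}(i) and $\agree(\SIGMA)=1$. By~\eqref{eqposterior}, the colourings of loss zero are the minimum $q$-sections if $\din>\dout$ and the maximum $q$-sections if $\din<\dout$. The last assertion is Proposition~\ref{prop_four}.
\end{proof}

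\end{document}
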